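# Bandits with Multiple Optimal Arms That Wear Out: Minimax Regret and Non-Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits whose optimal arms can lose their optimality in response to the learner's actions. At least $A$ arms stay optimal for all $T$ rounds, and at most $S$ initially optimal arms wear out. We prove that, for all $K,A,S$ and $T$, the minimax regret is within universal constant factors of
$$
\min\Big\{\frac{K-A}{K}\,T,\ \ \frac{K-A}{\sqrt{KA}}\sqrt T+\sqrt{(K-A)\,T\log\big(1+S/A\big)}\Big\}.
$$
At $S=0$ this is the known stationary rate, which therefore persists under arbitrary changes of the means that preserve the optimal arms. Wear has a sharp effect: if $q=(K-A)/K$ is small, a single worn arm raises the rate from $q\sqrt T$ to $\sqrt{qT}$. No algorithm attains both of these rates. Any algorithm that is optimal without wear can be forced to incur regret $\Omega(\sqrt T)$ by one worn arm, and we determine the trade-off between the two guarantees up to constants.

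## 1 Introduction

In a multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The worst-case regret is of order $\sqrt{KT}$ (Audibert and Bubeck, 2009). It is much smaller when $A>1$ arms are optimal, because the learner can concentrate on a small random sample of arms (Zhu and Nowak, 2020; de Heide et al., 2021). Ji et al. (2026a) identified the minimax rate as $\frac{K-A}{\sqrt{KA}}\sqrt T$ up to logarithmic factors, and Ji et al. (2026b) removed those factors.

These guarantees need the set of optimal arms to be independent of the sample. In applications, however, an option often stops working *because* it is used. Users tire of a recommended item, and a successful exploit gets patched. The arms that deteriorate are then exactly those that were sampled. Take $A=K-1$. Running a bandit algorithm on two random arms gives regret $O(\sqrt T/K)$, since the one bad arm is rarely drawn. If the bad arm is instead one of those in use, the same method pays order $\sqrt T$, although $K-1$ arms are still optimal in every round. This leads us to ask:

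> *How much are multiple optimal arms worth if playing them can wear them out?*

We answer this question up to constant factors. Let $\Xi_{K,A,S}$ be the class of environments in which at least $A$ arms are optimal in every round and at most $S$ initially optimal arms ever become suboptimal. Write $q=(K-A)/K$. We prove that
$$
\inf_{\mathtt{Alg}}\sup_{\nu\in\Xi_{K,A,S}}\mathrm{Regret}_{\mathtt{Alg},\nu}(T)=\Theta(\mathfrak R),\qquad
\mathfrak R:=\min\Big\{qT,\ \frac{K-A}{\sqrt{KA}}\sqrt T+\sqrt{(K-A)T\log(1+S/A)}\Big\}. \tag{1}
$$
Apart from the trivial bound $qT$, the rate has the following regimes.

| | $S=0$ | $1\le S\le A$ | $S>A$ |
|---|---|---|---|
| $A\le K/2$ | $\sqrt{KT/A}$ | $\sqrt{SKT/A}$ | $\sqrt{KT\log(1+S/A)}$ |
| $A\ge K/2$ | $q\sqrt T$ | $\sqrt{qST}$ | does not occur |

In the example above, the answer is $\sqrt{T/K}$ for $T\ge K$. Our contributions are the following.

- We establish (1) for all values of the four parameters. With unrestricted wear, $S=K-A$, the rate is $\sqrt{(K-A)T\log(K/A)}$. This exceeds the stationary rate by a factor of order $\sqrt{A\log(eK/A)}$.
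- We show that regret $R\le qT/48$ without wear forces regret $\Omega(qT/R)$ when one arm can wear out. For $A\ge K/2$, one of our algorithms attains this trade-off.
- We introduce two techniques. For the upper bound, we cap the weight of each arm, which lets us charge the regret only to arms that are at some time suboptimal. For the lower bound, we cap the learner's posterior belief in each arm and bound the amount of wear needed to maintain the cap. This single construction covers every regime.

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Logarithms are natural. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide only universal constants.

## 2 Related Work

**Bandits with Multiple Optimal Arms.** Zhu and Nowak (2020) and de Heide et al. (2021) obtained regret $\tilde O(\sqrt{KT/A})$ by sub-sampling. Ji et al. (2026a) discovered the additional factor $q$, and their lower bound showed it to be the right one. Ji et al. (2026b) made both bounds tight up to constants, using fresh samples in dyadic epochs together with one retained arm. These results concern fixed means with sub-Gaussian noise. We work with bounded rewards, and recover their rate at $S=0$ for a larger class of mean sequences.

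**Rotting Arms and Adaptive Adversaries.** In rotting bandits, the mean of an arm decreases with its pull count (Levine et al., 2017). With $K$ arms and no further structure, this costs at most logarithmic factors (Seznec et al., 2019). Two results are closest to ours.

First, Kim et al. (2024) let an adaptive adversary degrade the pulled arm $S\ge1$ times. They assume an infinite reservoir of arms whose best mean is known to be $1$, and obtain the rate $\tilde\Theta(\sqrt{ST})$ for the uniform reservoir. Suk and Kim (2025) allow more general changes in that model. In our setting the optimal mean is unknown and may vary, and the aim is to find how $S$ interacts with $K$ and $A$.

Second, Bacchiocchi et al. (2026) prove that adaptive adversaries can force regret $\Omega(\sqrt{KT\log K})$. Their adversary switches off a favorable arm after a fixed number of pulls. The lower-order term aside, this is the rate (1) at the corner $A=1$, $S=\Theta(K)$, and we do not claim that corner as new.

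**Adaptivity in Bandits.** Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026a) show that a learner cannot adapt to an unknown $A$. Garivier and Moulines (2011) show that small stationary regret conflicts with detecting an arm that *improves*. Our trade-off holds when $A$ is known and arms only deteriorate.

## 3 Problem Setup

Fix integers $T\ge1$, $1\le A\le K-1$ and $0\le S\le K-A$. In round $t$, the environment chooses reward distributions on $[0,1]$ with means $r_t\in[0,1]^K$. It may use past actions, past rewards and its own randomness, but it does not see the learner's random seed. The learner then pulls $a_t\in[K]$ and observes a reward $X_t$ with conditional mean $r_t(a_t)$. The regret is
$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_i r_t(i)-r_t(a_t)\Big).
$$
Let
$$
\mathcal O_t=\bigcap_{s\le t}\ \arg\max_i r_s(i)
$$
be the set of arms that have been optimal in every round so far. The class $\Xi_{K,A,S}$ consists of the environments that satisfy
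$$
|\mathcal O_T|\ge A\qquad\text{and}\qquad|\mathcal O_1\setminus\mathcal O_T|\le S
$$
almost surely against every learner. The means are otherwise unrestricted. In particular, the optimal mean and all gaps may change in every round. The classes increase with $S$, and $\Xi_{K,A,0}$ contains every stationary instance with at least $A$ optimal arms.

## 4 Algorithms and Upper Bounds

Both of our algorithms replace the random sample by a random ranking. They relabel the arms $1,\dots,K$ in uniformly random order and give arm $i$ the base weight
$$
w_i=\frac1n\Big(1+\frac in\Big)^{-4}.
$$
The integer $n$ plays the role of the sample size. Comparison with integrals gives
$$
w_i\le\frac1n,\qquad\sum_iw_i\le1,\qquad\sum_i\sqrt{w_i}\le\sqrt n. \tag{2}
$$
We write $Y_t=1-X_t$ for the observed loss.

> **Algorithm 1** (for $A\ge K/2$; input $n$).
>
> 1. Relabel the arms at random. Set $x_{1,i}=1$ and $\eta_i=\frac18\sqrt{w_i/T}$.
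> 2. In round $t$, set $u_{t,i}=w_i/x_{t,i}^2$ and $p_{t,i}=u_{t,i}/\sum_ju_{t,j}$. Draw $a_t\sim p_t$.
> 3. For every arm $i$, set
> $$d_{t,i}=Y_t\Big(\frac{\mathbf 1\{a_t=i\}}{p_{t,i}}-1\Big),\qquad x_{t+1,i}=\max\{1,\ x_{t,i}+\eta_id_{t,i}\}.$$

**Theorem 4.1.** *Let $A\ge K/2$ and $\max\{1,2S\}\le n\le K$. On every environment in $\Xi_{K,A,S}$, Algorithm 1 satisfies*
$$
\mathrm{Regret}(T)=O\big(q\sqrt{nT}+S\sqrt{T/n}\big).
$$
*The choice $n=\max\{1,\lceil S/q\rceil\}$ gives regret $O(q\sqrt T+\sqrt{qST})$.*

> **Algorithm 2** (for $A\le K/2$).
>
> 1. Set $k=\min\{A,S+1\}$, $n=\lceil (S+k)K/(S+A)\rceil$ and $\Lambda=1+\log(1+S/k)$.
> 2. Relabel the arms at random. Set $y_{1,i}=1/(\sqrt n\,w_i)$, $\eta_i=\sqrt{nw_i/T}$ and $\gamma_i=w_i\sqrt{n\Lambda/T}$.
> 3. In round $t$, find the unique $z_t$ for which all $x_{t,i}=y_{t,i}-\eta_iz_t$ are positive and $\sum_ix_{t,i}^{-2}=1$. Set $p_{t,i}=x_{t,i}^{-2}$ and draw $a_t\sim p_t$.
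> 4. For every arm $i$, set $\hat\ell_{t,i}=Y_t\mathbf 1\{a_t=i\}/(p_{t,i}+\gamma_i)$ and $y_{t+1,i}=x_{t,i}+\eta_i\hat\ell_{t,i}$.

**Theorem 4.2.** *Let $A\le K/2$. On every environment in $\Xi_{K,A,S}$, Algorithm 2 satisfies*
$$
\mathrm{Regret}(T)=O\Big(\sqrt{KT/A}+\sqrt{KT\log(1+S/A)}\Big).
$$

Uniformly random play has regret at most $qT$. When $A\ge K/2$ we have $S\le A$, and hence $qS\lesssim(K-A)\log(1+S/A)$. The two theorems therefore give the upper bound in (1).

Several ingredients are classical. Inverse-square weights come from the INF algorithm (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021), and the deliberately unequal treatment of arms follows Lattimore (2015). The recursion in Algorithm 1 is the CUSUM recursion of Page (1954). It is applied to each arm's loss relative to the learner's, as in potential-based forecasting (Cesa-Bianchi and Lugosi, 2006). Algorithm 2 uses implicit exploration (Kocák et al., 2014; Neu, 2015).

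**Remark 4.3.** The proofs use only that some set of $A+S$ arms, fixed before play, contains $A$ arms of $\mathcal O_T$. If the sequence $r_1,\dots,r_T$ is fixed in advance and $|\mathcal O_T|\ge A$, this holds with $S=0$, however many arms deteriorate. The last term in (1) is thus due entirely to the environment's reaction to the learner.

### 4.1 Proof Overview of Theorem 4.1

The complete proofs of both theorems are in Appendix A.

**Previous Analysis.** Ji et al. (2026a,b) obtain the factor $q$ from the event that the sample contains no suboptimal arm. Once $S\ge1$, the environment can destroy that event. A sample of $n$ arms then contains about $qn+S$ arms that are at some time suboptimal. A generic $O(\sqrt{nT})$ bound does not benefit from this number being small.

**Our Approach.** We show that arm $i$ contributes $O(\sqrt{w_iT})$ if it is ever suboptimal, and nothing otherwise. The constraint $x_{t,i}\ge1$ makes this possible. An arm cannot accumulate credit while it is optimal, so its cost does not depend on when the environment spoils it. More precisely, let $U_t$ be the total weight of $\mathcal O_t$. We prove that
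$$
\mathrm{Regret}(T)\le9\sqrt T\ \mathbb E\bigg[\frac{\sum_{i\notin\mathcal O_T}\sqrt{w_i}}{\min_tU_t}\bigg].
$$
Arms that are bad from the start have random ranks and contribute $q\sqrt n$ to the numerator on average. Worn arms contribute at most $S/\sqrt n$. A maximal inequality controls the denominator.

## 5 Lower Bounds

The matching lower bound needs only a very simple kind of change.

**Theorem 5.1.** *For all $K,A,S,T$ as in Section 3, there is an environment in $\Xi_{K,A,S}$ on which every algorithm has regret $\Omega(\mathfrak R)$. Its rewards are Bernoulli, with means in $\{1/2,\,1/2+\varepsilon\}$ for some $\varepsilon\le1/4$. The mean of an arm changes at most once, only downward, and only immediately after that arm is pulled.*

Theorems 4.1, 4.2 and 5.1 together prove (1).

### 5.1 Proof Overview of Theorem 5.1

The complete proof is in Appendix B. Each arm is initially optimal with probability $\alpha$. The environment tracks the learner's posterior probability that each arm is still optimal. Whenever a reward would push this posterior above a level $\beta>\alpha$, the environment wears out the arm with exactly the probability that returns the posterior to $\beta$. Every pull is then suboptimal with probability at least $1-\beta$, whatever the learner does. Holding a belief at a threshold is familiar from dynamic information design (Ely, 2017). Here it is achieved by changing the state itself.

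The main step is to bound the number of worn arms. If the odds of $\beta$ are twice those of $\alpha$, a quadratic potential bounds its mean by $O(\alpha(1-\alpha)\varepsilon^2T)$, with no additive dependence on $K$. Taking $1-\alpha=\Theta(q)$ yields $\sqrt{qST}$, and taking $\alpha=\Theta(A/K)$ yields $\sqrt{SKT/A}$.

When $S\gg A$, the binding constraint is that $A$ arms survive. A logarithmic potential shows that the number of survivors shrinks by a factor of at most $\exp(O(1+\varepsilon^2T/K))$. This permits $\varepsilon^2=\Theta(K\log(S/A)/T)$.

## 6 Impossibility to Adapt to the Presence of Wear

Algorithm 1 uses $n=1$ when $S=0$ and $n\approx1/q$ when $S=1$. The next theorem shows that every algorithm has to choose between these two situations.

**Theorem 6.1.** *Let $0<R\le qT/48$. Suppose an algorithm has regret at most $R$ on every stationary Bernoulli instance with at least $A$ optimal arms. Then on some environment in $\Xi_{K,A,1}$ it has*
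$$
\mathrm{Regret}(T)\ge\frac{qT}{3072\,R}.
$$

Let $A\ge K/2$ and let $T$ exceed a suitable constant. An algorithm with the optimal stationary regret $O(q\sqrt T)$ then suffers $\Omega(\sqrt T)$ from one worn arm. It loses the factor $q$ entirely, and exceeds the minimax rate on $\Xi_{K,A,1}$ by a factor $\Omega(q^{-1/2})$. This applies in particular to the algorithm of Ji et al. (2026b) for $A\ge K/2$.

The trade-off is tight. For $2\le n\le1/q$, Theorem 4.1 gives regret $O(q\sqrt{nT})$ on $\Xi_{K,A,0}$ and $O(\sqrt{T/n})$ on $\Xi_{K,A,1}$. The product of these bounds is $O(qT)$, and the two ends of the range give the two minimax rates.

### 6.1 Proof Overview of Theorem 6.1

Ji et al. (2026a) observed that small stationary regret forces an uneven allocation of pulls. We prove an averaged form of this fact without logarithmic loss. On some stationary instance, half of the rounds go in expectation to optimal arms that will be pulled at least $k$ more times, where $k=\Theta((qT/R)^2)$. The environment picks a suitable round and lowers the mean of the arm just pulled by $\Theta(1/\sqrt k)$. The learner cannot reliably detect this within $k$ pulls, and so it pays $\Omega(\sqrt k)$. Appendix C gives the details.

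## 7 Conclusion

We determined the minimax regret of bandits with multiple optimal arms when up to $S$ of them can wear out in response to play. Changes scheduled in advance leave the stationary rate intact, while reactive changes add $\sqrt{(K-A)T\log(1+S/A)}$. When most arms are optimal, stationary optimality is incompatible with optimal robustness to even one worn arm. Two questions remain open: the optimal trade-off across all values of $S$ at once, and the minimax regret against the $A$-th best arm when no arm is optimal in every round.

## Appendix A. Proofs of Theorems in Section 4

### A.1 The shortlist

Let $B=A+S$. Before the relabeling, choose a set $G$ of $B$ arms as follows. If $|\mathcal O_1|\ge B$, take a subset of $\mathcal O_1$. Otherwise take a superset of $\mathcal O_1$. In both cases
$$
|G\setminus\mathcal O_T|\le S.
$$
Since $r_1$ is independent of the learner's seed, after relabeling $G$ is a uniformly random $B$-subset of $[K]$.

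Given an integer $1\le k\le A$, put $s=S+k$. Let $G'$ consist of the $s$ smallest elements of $G$, and let $J=\max G'$. Then
$$
|G'\cap\mathcal O_T|\ge k,\qquad w_j\ge w_J\quad\text{for all }j\in G'. \tag{3}
$$
Both proofs choose $k$ so that $sK/B\le2n$. Lemma D.1 then bounds the moments of $1+J/n$.

Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn, including the relabeling, $G$ and $r_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and define
$$
\ell_{t,i}=1-r_t(i),\qquad\Delta_{t,i}=\ell_{t,i}-\min_j\ell_{t,j},\qquad\rho_t=\langle p_t,\Delta_t\rangle.
$$
Thus $\mathrm{Regret}(T)=\mathbb E\sum_t\rho_t$.

### A.2 Proof of Theorem 4.1

By (2), $\sum_ju_{t,j}\le1$, so $p_{t,i}\ge u_{t,i}$. Consequently,
$$
\mathbb E_t\,d_{t,i}=\Delta_{t,i}-\rho_t,\qquad\mathbb E_t\,d_{t,i}^2\le\frac1{p_{t,i}}\le\frac1{u_{t,i}}=\frac{x_{t,i}^2}{w_i}. \tag{4}
$$
We first show that an arm keeps most of its weight while it is optimal.

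**Lemma A.1.** *Let $x_j^*=\max\{x_{t,j}:t\le T,\ j\in\mathcal O_t\}$, with $x_j^*=0$ if $j\notin\mathcal O_1$. Then $\mathbb E_1[(x_j^*)^2]\le4$.*

*Proof.* Consider the martingale
$$
M_t=\eta_j\sum_{v\le t}\mathbf 1\{j\in\mathcal O_v\}\,(d_{v,j}-\mathbb E_vd_{v,j}),
$$
and let $M^*=\max_{0\le t\le T}|M_t|$. Suppose $j\in\mathcal O_t$, and let $t_0\le t$ be the last round with $x_{t_0,j}=1$. For all $v\le t$ we have $\mathbb E_vd_{v,j}=-\rho_v\le0$. Hence
$$
x_{t,j}=1+\eta_j\sum_{v=t_0}^{t-1}d_{v,j}\le1+M_{t-1}-M_{t_0-1}\le1+2M^*.
$$
Write $\|Z\|=(\mathbb E_1Z^2)^{1/2}$. Doob's inequality and (4) give
$$
\|M^*\|^2\le\frac{4T\eta_j^2}{w_j}\|x_j^*\|^2=\frac1{16}\|x_j^*\|^2.
$$
Therefore $\|x_j^*\|\le1+\frac12\|x_j^*\|$. The norm is finite because $x_{t+1,j}\le x_{t,j}+\eta_jx_{t,j}^2/w_j$. It is thus at most $2$. ∎

**Lemma A.2.** *Let $U_t=\sum_{j\in\mathcal O_t}u_{t,j}$ and $H_t=\max_{v\le t}1/U_v$. Then*
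$$
\mathrm{Regret}(T)\le9\sqrt T\ \mathbb E\Big[H_T\sum_{i\notin\mathcal O_T}\sqrt{w_i}\Big].
$$

*Proof.* Put $\Psi_{t,i}=w_i/(\eta_ix_{t,i})$, which lies in $(0,8\sqrt{w_iT}\,]$. Lemma D.2 gives
$$
\Psi_{t+1,i}\le\Psi_{t,i}-u_{t,i}d_{t,i}+\eta_iu_{t,i}d_{t,i}^2.
$$
Taking conditional expectations and using (4),
$$
u_{t,i}(\Delta_{t,i}-\rho_t)\le\mathbb E_t[\Psi_{t,i}-\Psi_{t+1,i}]+\eta_i. \tag{5}
$$
The left side of (5) sums to zero over all arms, and it sums to $-\rho_tU_t$ over $\mathcal O_t$. Its sum over $i\notin\mathcal O_t$ is therefore $\rho_tU_t$.

Set $c_{t,i}=H_t\mathbf 1\{i\notin\mathcal O_t\}$ and $c_{0,i}=0$. Each $c_{t,i}$ is $\mathcal F_t$-measurable. Since $\rho_t\le H_t\rho_tU_t$, we obtain
$$
\mathrm{Regret}(T)\le\mathbb E\sum_i\sum_{t=1}^Tc_{t,i}\,(\Psi_{t,i}-\Psi_{t+1,i}+\eta_i).
$$
The sequence $c_{t,i}$ is nondecreasing in $t$, so summation by parts gives
$$
\sum_{t=1}^Tc_{t,i}(\Psi_{t,i}-\Psi_{t+1,i})\le\sum_{t=1}^T(c_{t,i}-c_{t-1,i})\Psi_{t,i}\le8c_{T,i}\sqrt{w_iT}.
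$$
Finally, $\sum_tc_{t,i}\eta_i\le c_{T,i}\sqrt{w_iT}/8$. ∎

*Proof of Theorem 4.1.* Take $k=\lceil n/2\rceil$. From $n\le K\le2A$ we get $k\le A$. From $2S\le n$ we get $s\le n\le2k$. In particular, $sK/B\le2n$.

By (3) and the Cauchy–Schwarz inequality, for every $t\le T$,
$$
U_t\ge w_J\sum_{j\in G'\cap\mathcal O_t}x_{t,j}^{-2}\ge\frac{w_Jk^2}{\sum_{j\in G'}(x_j^*)^2}.
$$
Since $G'$ and $J$ are $\mathcal F_1$-measurable, Lemma A.1 yields
$$
\mathbb E_1H_T\le\frac{4s}{k^2w_J}\le16\,(1+J/n)^4.
$$
Next, $|G\setminus\mathcal O_T|\le S$ implies
$$
\sum_{i\notin\mathcal O_T}\sqrt{w_i}\le\sum_{i\notin G}\sqrt{w_i}+\frac S{\sqrt n},
$$
and the right side is $\mathcal F_1$-measurable. Lemma A.2 now gives
$$
\mathrm{Regret}(T)\le144\sqrt T\,\Big(\sum_i\sqrt{w_i}\ \mathbb E\big[\mathbf 1\{i\notin G\}(1+J/n)^4\big]+\frac S{\sqrt n}\,\mathbb E(1+J/n)^4\Big).
$$
We have $\mathbb P(i\notin G)\le q$. By Lemma D.1 and (2), the bound is $O(q\sqrt{nT}+S\sqrt{T/n})$.

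The choice $n=\max\{1,\lceil S/q\rceil\}$ is admissible because $q\le1/2$ and $S\le qK$. Substituting it proves the last claim. ∎

### A.3 Proof of Theorem 4.2

Use the value of $k$ from Algorithm 2, so that $n=\lceil sK/B\rceil$ and $\Lambda=1+\log(s/k)$.

**Step 1: estimated losses.** Let $\Phi(x)=\sum_i1/(\eta_ix_i)$. Convexity and $\sum_ix_{t,i}^{-2}=1$ give $\Phi(y_t)\ge\Phi(x_t)-z_t$. For $x>0$ and $h\ge0$ we have $1/(x+h)\le1/x-h/x^2+h^2/x^3$. Hence
$$
\Phi(y_{t+1})\le\Phi(x_t)-\langle p_t,\hat\ell_t\rangle+Q_t,\qquad Q_t:=\sum_i\eta_ip_{t,i}^{3/2}\hat\ell_{t,i}^2.
$$
Moreover, $0<y_{T+1,j}=y_{1,j}+\eta_j\sum_t(\hat\ell_{t,j}-z_t)$ for every arm $j$. Summing over $t$ shows that, on every trajectory and for all $j$,
$$
\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_{t,j}\le\Phi(y_1)+\frac{y_{1,j}}{\eta_j}+\sum_tQ_t. \tag{6}
$$
By (2) and the Cauchy–Schwarz inequality,
$$
\Phi(y_1)=\sqrt T\sum_i\sqrt{w_i}\le\sqrt{nT},\qquad\frac{y_{1,j}}{\eta_j}=\sqrt{nT}\,(1+j/n)^6,\qquad\mathbb E_tQ_t\le\sum_i\eta_i\sqrt{p_{t,i}}\le\sqrt{n/T}.
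$$

**Step 2: the learner's bias.** We have
$$
\langle p_t,\ell_t\rangle-\mathbb E_t\langle p_t,\hat\ell_t\rangle=\sum_i\frac{p_{t,i}\ell_{t,i}\gamma_i}{p_{t,i}+\gamma_i}\le\sum_i\gamma_i\le\sqrt{n\Lambda/T}. \tag{7}
$$

**Step 3: choosing a surviving arm.** Let $\lambda=\gamma_J$ and $D_j=\sum_t(\hat\ell_{t,j}-\ell_{t,j})$. Fix $j\in G'$, so that $\gamma_j\ge\lambda Y_t$. With $\zeta=\lambda Y_t\mathbf 1\{a_t=j\}/p_{t,j}$, we get
$$
\lambda\hat\ell_{t,j}\le\frac{\zeta}{1+\zeta}\le\log(1+\zeta).
$$
As in Neu (2015), it follows that $\mathbb E_te^{\lambda\hat\ell_{t,j}}\le1+\lambda\ell_{t,j}\le e^{\lambda\ell_{t,j}}$. Hence $\mathbb E_1e^{\lambda D_j}\le1$.

Let $j^*$ minimize $D_j$ over $G'\cap\mathcal O_T$. By (3), $ke^{\lambda D_{j^*}}\le\sum_{j\in G'}e^{\lambda D_j}$. Jensen's inequality then gives
$$
\mathbb E_1D_{j^*}\le\frac{\log(s/k)}\lambda\le\sqrt{n\Lambda T}\,(1+J/n)^4. \tag{8}
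$$

**Step 4: conclusion.** Arm $j^*$ is optimal in every round, so
$$
\mathrm{Regret}(T)=\mathbb E\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,j^*}\big).
$$
Apply (6) with $j=j^*\le J$, and add (7) and (8). Lemma D.1 gives $\mathrm{Regret}(T)=O(\sqrt{n\Lambda T})$.

If $S<A$, then $\Lambda\le2$ and $n\le4(S+1)K/A$, while $S/A\le\log(1+S/A)/\log2$. If $S\ge A$, then $n=K$ and $\Lambda\le3\log(1+S/A)$. The theorem follows in both cases. ∎

## Appendix B. Proof of the Theorem in Section 5

### B.1 A process with capped posteriors

Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/4]$, and put
$$
\beta=\frac{2\alpha}{1+\alpha},\qquad v=\alpha(1-\alpha).
$$
Then $\frac\beta{1-\beta}=\frac{2\alpha}{1-\alpha}$, $\ \beta-\alpha\ge v/2$, and $1-\beta\ge(1-\alpha)/2$. Let $P_1=\mathrm{Ber}(1/2+\varepsilon)$ and $P_0=\mathrm{Ber}(1/2)$.

We first define an *unconstrained process*, which need not lie in $\Xi_{K,A,S}$. Each arm is *fresh*, *poor* or *worn*. Initially the arms are independently fresh with probability $\alpha$, and poor otherwise. Fresh arms have reward law $P_1$, and the others have reward law $P_0$. Each arm $i$ carries an index, with $\pi_{1,i}=\alpha$.

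Suppose arm $i$ is pulled in round $t$, and write $\pi=\pi_{t,i}$ and $M=\pi P_1+(1-\pi)P_0$. The process sets
$$
\tilde\pi_t=\frac{\pi P_1(X_t)}{M(X_t)},\qquad\pi_{t+1,i}=\tilde\pi_t\wedge\beta.
$$
If arm $i$ is fresh, it then becomes worn with probability $(1-\beta/\tilde\pi_t)_+$, using an independent coin. All other states and indices stay unchanged.

Let $\mathcal H_t$ be generated by the learner's seed and the actions and rewards before round $t$. The action $a_t$ and the indices $\pi_{t,i}$ are $\mathcal H_t$-measurable.

**Lemma B.1.** *Given $\mathcal H_t$, the states of the arms at the start of round $t$ are independent, and arm $i$ is fresh with probability $\pi_{t,i}\le\beta$.*

*Proof.* We use induction on $t$. The likelihood of $X_t$ depends only on the state of $a_t$. Conditioning on $X_t$ therefore preserves independence, and changes the probability that $a_t$ is fresh to $\tilde\pi_t$. The wear step acts on this arm alone and multiplies that probability by $1\wedge(\beta/\tilde\pi_t)$. ∎

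In particular, $X_t$ has law $M$ given $\mathcal H_t$. Let $F_t$ and $V_t$ be the numbers of fresh and worn arms at the start of round $t$. Write $F=F_{T+1}$ and $V=V_{T+1}$, so that $F=F_1-V$.

**Lemma B.2.** *For every learner,*
$$
\mathbb EV\le22\,v\,\varepsilon^2T\qquad\text{and}\qquad\mathbb E\sum_i\log\frac\beta{\pi_{T+1,i}}\le K\log2+28\,\varepsilon^2T.
$$

*Proof.* By Lemma B.1, $\mathbb EV=\sum_t\mathbb E(\tilde\pi_t-\beta)_+$. With $\pi=\pi_{t,a_t}$, direct computation gives
$$
\mathbb E[\tilde\pi_t\mid\mathcal H_t]=\pi,\qquad\mathbb E[(\tilde\pi_t-\pi)^2\mid\mathcal H_t]=\frac{\varepsilon^2\pi^2(1-\pi)^2}{M(0)M(1)}\le\frac{16}3\varepsilon^2\pi^2(1-\pi)^2. \tag{9}
$$

Let $\phi(x)=(x-\alpha)_+^2$. We claim that
$$
\mathbb E[\phi(\tilde\pi_t)\mid\mathcal H_t]\le\phi(\pi)+\tfrac{64}3v^2\varepsilon^2. \tag{10}
$$
One observation multiplies the odds by at most $1+2\varepsilon\le3/2$. So if the odds of $\pi$ are below half those of $\alpha$, then $\phi(\tilde\pi_t)=0$ and (10) holds. Otherwise, since $\pi\le\beta$, the two odds are within a factor of $2$ of each other, which implies $\pi(1-\pi)\le2v$. In this case (10) follows from (9), because $\phi'$ is $2$-Lipschitz.

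Replacing $\tilde\pi_t$ by $\tilde\pi_t\wedge\beta$ decreases $\phi$ by at least $2(\beta-\alpha)(\tilde\pi_t-\beta)_+\ge v(\tilde\pi_t-\beta)_+$. Summing over rounds,
$$
0\le\mathbb E\sum_i\phi(\pi_{T+1,i})\le\tfrac{64}3v^2\varepsilon^2T-v\,\mathbb EV.
$$
This proves the first bound.

For the second bound, the sum $\sum_i\log(\beta/\pi_{t,i})$ starts at $K\log(\beta/\alpha)\le K\log2$. Each Bayes update increases it in conditional expectation by
$$
\mathrm{KL}(M\|P_1)\le\chi^2(M\|P_1)\le\tfrac{16}3\varepsilon^2.
$$
Each capping step increases it by at most $(\tilde\pi_t-\beta)_+/\beta$. The expected total of these increases is at most $\mathbb EV/\beta\le22\varepsilon^2T$. ∎

### B.2 Enforcing the constraints

Define an environment $\nu$ as follows. If $F_1<A$, it makes all arms fresh forever. Otherwise it follows the unconstrained process until a wear step would leave fewer than $A$ fresh arms or more than $S$ worn arms. It cancels that step and all later wear. Then $\nu\in\Xi_{K,A,S}$, and $\nu$ has the form stated in Theorem 5.1.

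**Lemma B.3.** *Put $b=S$ if $S\ge1$, and $b=1-\beta$ if $S=0$. Suppose that, for a given learner, the unconstrained process satisfies*
$$
\mathbb EV\le b/4\qquad\text{and}\qquad\mathbb P(F\ge A+1)\ge1/2.
$$
*Then the regret of this learner on $\nu$ is at least $(1-\beta)\varepsilon T/4$.*

*Proof.* Couple the two processes so that they agree until $\nu$ first intervenes. All events below refer to the unconstrained process. On
$$
E_t=\{a_t\text{ is not fresh in round }t,\ F_t\ge A,\ V_t\le S\},
$$
no intervention has occurred before the pull in round $t$. Hence the regret on $\nu$ is at least $\varepsilon\sum_t\mathbb P(E_t)$.

Let $F_t^-$ and $V_t^-$ be the corresponding counts among the arms other than $a_t$. Given $\mathcal H_t$, they are independent of the state of $a_t$, by Lemma B.1. If $S\ge1$, this gives
$$
\mathbb P(E_t)\ge(1-\beta)\,\mathbb P(F_t^-\ge A,\ V_t^-\le S-1)\ge(1-\beta)\,\mathbb P(F\ge A+1,\ V<S)\ge\frac{1-\beta}4,
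$$
where the last step uses Markov's inequality. If $S=0$, it gives
$$
\mathbb P(E_t)\ge(1-\beta)\,\mathbb P(F_t^-\ge A)-\mathbb P(V\ge1)\ge\frac{1-\beta}2-\frac{1-\beta}4=\frac{1-\beta}4.\qquad∎
$$

### B.3 Proof of Theorem 5.1

We check the hypotheses of Lemma B.3 in three cases. The parameters never depend on the learner.

**Case 1: $A>K/48$.** Take
$$
\alpha=1-\frac q4,\qquad S'=\max\Big\{S,\frac q8\Big\},\qquad\varepsilon^2=\frac1{16}\wedge\frac{S'}{22qT}.
$$
Then $1-\beta\ge q/8$ and $S'\le b\wedge(K-A)$. Lemma B.2 gives $\mathbb EV\le S'/4$, and so
$$
\mathbb E[K-F]=\frac{K-A}4+\mathbb EV\le\frac{K-A}2.
$$
By Markov's inequality, $\mathbb P(F\le A)\le1/2$. The regret is therefore at least
$$
\frac{q\varepsilon T}{32}\gtrsim\min\{qT,\ q\sqrt T+\sqrt{qST}\}\gtrsim\mathfrak R.
$$
The last step uses $K/A<48$ and $\log(1+S/A)\le S/A$.

**Case 2: $A\le K/48$ and $S<2^{20}A$.** Suppose first that $S\le A$. Take
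$$
\alpha=\frac{16A}K,\qquad S'=\max\Big\{S,\frac12\Big\},\qquad\varepsilon^2=\frac1{16}\wedge\frac{S'}{88\alpha T}.
$$
Then $\beta\le1/2$, $S'\le b\wedge A$ and $\mathbb EV\le S'/4$. Markov's inequality gives $\mathbb P(V\ge A)\le1/4$. The count $F_1$ is binomial with mean $16A$, so Chebyshev's inequality gives $\mathbb P(F_1\le8A)\le1/4$. Thus $\mathbb P(F>7A)\ge1/2$, and the regret is at least
$$
\frac{\varepsilon T}8\gtrsim\min\big\{T,\sqrt{(S+1)KT/A}\big\}\gtrsim\mathfrak R.
$$
If $A<S<2^{20}A$, use the environment constructed for $S=A$. The value of $\mathfrak R$ differs from its value at $S=A$ by at most a constant factor.

**Case 3: $A\le K/48$ and $S\ge2^{20}A$.** Take
$$
\alpha=\frac S{4K},\qquad\varepsilon^2=\frac1{16}\wedge\frac{K\log(S/A)}{224\,T}.
$$
Then $\beta\le1/2$ and $\mathbb EV\le\mathbb EF_1=S/4$.

The variable $Z=\frac1K\sum_i\log(\beta/\pi_{T+1,i})$ is nonnegative. By Lemma B.2 and Markov's inequality, with probability at least $3/4$,
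$$
Z\le4\log2+\frac{112\,\varepsilon^2T}K\le\log16+\frac12\log\frac SA.
$$
On this event, the inequality of arithmetic and geometric means gives
$$
\mu:=\sum_i\pi_{T+1,i}\ge K\beta e^{-Z}\ge\frac{\sqrt{SA}}{64}\ge16A.
$$
Given $\mathcal H_{T+1}$, the count $F$ is a sum of independent Bernoulli variables with total mean $\mu$. On the same event, Chebyshev's inequality therefore gives $\mathbb P(F\le\mu/2\mid\mathcal H_{T+1})\le4/\mu\le1/4$. Hence $\mathbb P(F>8A)\ge9/16$, and the regret is at least
$$
\frac{\varepsilon T}8\gtrsim\min\big\{T,\sqrt{KT\log(S/A)}\big\}\gtrsim\mathfrak R.\qquad∎
$$

## Appendix C. Proof of the Theorem in Section 6

Set
$$
m=K-A,\qquad\varepsilon=\frac{6R}{qT}\le\frac18,\qquad k=\Big\lfloor\frac1{64\varepsilon^2}\Big\rfloor\ge\frac1{128\varepsilon^2}.
$$
For $D\subset[K]$, let $\nu_D$ be the stationary Bernoulli instance with mean $1/2$ on $D$ and $1/2+\varepsilon$ elsewhere. Let $N_i$ be the total number of pulls of arm $i$. We will use the bound $\mathrm{KL}(\mathrm{Ber}(1/2+\varepsilon)\|\mathrm{Ber}(1/2))\le4\varepsilon^2$.

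**Step 1: a change of measure for truncated counts.** Fix $D$ with $|D|=m-1$ and an arm $i\notin D$. Let $P$ and $Q$ be the laws of the trajectory under $\nu_D$ and $\nu_{D\cup\{i\}}$, stopped at the $k$-th pull of $i$ or at time $T$. The variable $f=N_i\wedge k$ is a function of the stopped trajectory. The chain rule gives $\mathrm{KL}(P\|Q)\le4\varepsilon^2\,\mathbb E_Pf$. By Lemma D.3,
$$
\sqrt{\mathbb E_Qf}\ge\big(1-\sqrt{4k\varepsilon^2}\big)\sqrt{\mathbb E_Pf}\ge\tfrac34\sqrt{\mathbb E_Pf}.
$$
In particular,
$$
\mathbb E_D[N_i\wedge k]\le2\,\mathbb E_{D\cup\{i\}}[N_i]. \tag{11}
$$

**Step 2: a round in which the learner is exposed.** For every $D'$ with $|D'|\le m$, the regret assumption gives $\sum_{i\in D'}\mathbb E_{D'}N_i\le R/\varepsilon$. Sum (11) over all pairs $(D,i)$, and use
$$
\binom Km\Big/\binom K{m-1}=\frac{A+1}m\le\frac1q.
$$
This shows that some $D$ of size $m-1$ satisfies $\sum_{i\notin D}\mathbb E_D[N_i\wedge k]\le2R/(q\varepsilon)$. For this $D$,
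$$
\mathbb E_D\Big[\sum_{i\in D}N_i+\sum_{i\notin D}(N_i\wedge k)\Big]\le\frac{3R}{q\varepsilon}=\frac T2. \tag{12}
$$
Call round $t$ *exposed* if $a_t\notin D$ and arm $a_t$ is pulled at least $k$ times after round $t$. The variable inside the expectation in (12) is exactly the number of rounds that are not exposed. Hence some deterministic round $\tau$ is exposed with probability at least $1/2$ under $\nu_D$.

**Step 3: wearing out one arm.** Let $\nu'$ agree with $\nu_D$, except that arm $a_\tau$ has mean $1/2$ after round $\tau$. Since $\nu_D$ has $A+1$ optimal arms, $\nu'\in\Xi_{K,A,1}$.

Stop the trajectory at the $k$-th pull of $a_\tau$ after round $\tau$, or at time $T$. The stopped trajectory determines whether $\tau$ is exposed. The KL divergence of its law under $\nu_D$ from its law under $\nu'$ is at most $4k\varepsilon^2\le1/16$. By Pinsker's inequality, round $\tau$ is exposed under $\nu'$ with probability at least $1/2-\sqrt{1/32}\ge1/4$. The regret on $\nu'$ is therefore at least
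$$
\frac{k\varepsilon}4\ge\frac1{512\,\varepsilon}=\frac{qT}{3072\,R}.\qquad∎
$$

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** *Let $J$ be the $s$-th smallest element of a uniformly random $B$-subset $G$ of $[K]$. Suppose $n\ge1$ and $sK/B\le2n$. Then, for every integer $\kappa\ge1$,*
$$
\mathbb E(1+J/n)^\kappa\le(2+2\kappa)^\kappa.
$$
*If $B<K$, the same bound holds conditionally on $i\notin G$, for each $i\in[K]$.*

*Proof.* We have $\mathbb P(J=j)=\binom{j-1}{s-1}\binom{K-j}{B-s}/\binom KB$. Write $j^{\overline\kappa}=j(j+1)\cdots(j+\kappa-1)$. The identities
$$
j^{\overline\kappa}\binom{j-1}{s-1}=s^{\overline\kappa}\binom{j+\kappa-1}{s+\kappa-1},\qquad\sum_j\binom{j+\kappa-1}{s+\kappa-1}\binom{K-j}{B-s}=\binom{K+\kappa}{B+\kappa}
$$
give
$$
\mathbb EJ^\kappa\le\mathbb EJ^{\overline\kappa}=s^{\overline\kappa}\prod_{l=1}^\kappa\frac{K+l}{B+l}\le\Big(\frac{\kappa sK}B\Big)^\kappa\le(2\kappa n)^\kappa.
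$$
Given $i\notin G$, deleting position $i$ leaves a uniformly random $B$-subset of $K-1$ positions. Its $s$-th smallest element $J'$ satisfies the same moment bound, and $J\le J'+1$. Minkowski's inequality gives both claims. ∎

**Lemma D.2.** *For all $x\ge1$ and $h\in\mathbb R$,*
$$
\frac1{\max\{1,x+h\}}\le\frac1x-\frac h{x^2}+\frac{h^2}{x^2}.
$$

*Proof.* If $x+h\ge1$, use the identity $\frac1{x+h}=\frac1x-\frac h{x^2}+\frac{h^2}{x^2(x+h)}$. As $h$ decreases below $1-x\le0$, the left side stays constant and the right side increases. ∎

**Lemma D.3.** *If $0\le f\le k$, then $\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\big|\le\sqrt{k\,\mathrm{KL}(P\|Q)}$.*

*Proof.* By the triangle inequality in $L^2$, the square of the left side is at most $\int f\,(\sqrt{dP}-\sqrt{dQ})^2$. Now apply the standard inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ (Tsybakov, 2009, Lemma 2.4). ∎
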